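# A range-confined extragradient method and sharp confinement bounds for a class of split pseudomonotone variational inequality problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the problem of finding a solution $x$ of a pseudomonotone variational inequality such that $Ax$ is a fixed point of a Lipschitz quasi-pseudocontractive mapping $S$, with $I-S$ demiclosed at zero. Known algorithms evaluate $S$ outside the range of $A$. We determine how far from the range these evaluations must be. Suppose that the $n$th evaluation must lie within distance $\delta_n$ of the range, where $\{\delta_n\}$ is nonincreasing. If $\sum\delta_n=\infty$, a new self-adaptive method converges strongly, provided that the cost operator is Lipschitz and has a weakly lower semicontinuous norm. If $\sum\delta_n<\infty$, no deterministic method converges, even weakly, on all such problems in $\ell_2$. For a model problem, we also find the optimal deterministic number of evaluations up to absolute constants. When that problem has dimension $d$ and all evaluations lie in the range, this number is exponential in $d$ for quasi-pseudocontractions, but linear up to a logarithmic factor for pseudocontractions.

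**Keywords:** split variational inequality problem, quasi-pseudocontractive mappings, Ishikawa iteration, strong convergence, oracle complexity

**MSC 2020:** 65K15, 47J25, 65J15, 90C60

## 1 Introduction

Let $H_1$ and $H_2$ be real Hilbert spaces, let $C\subseteq H_1$ be nonempty, closed, and convex, and let $f:H_1\to H_1$. We write $VI(C,f)$ for the set of $x\in C$ such that $\langle fx,y-x\rangle\ge0$ for all $y\in C$. Let $A:H_1\to H_2$ be a bounded linear operator with range $R(A)$, and let $S:H_2\to H_2$ have fixed point set $F(S)$. Extending the split variational inequality problem of Censor et al. [1], Tian and Jiang [2] considered the following problem:

$$\text{find a point of }\ \Gamma=\{x\in VI(C,f):Ax\in F(S)\}.\tag{1}$$

Algorithms for (1) commonly treat the second constraint by a step of the form

$$x\mapsto P_C\big(x-\tau A^*(I-T)Ax\big).\tag{2}$$

Tian and Jiang took $T=S$ for nonexpansive $S$. Ogwo et al. [3] took $T=\beta I+(1-\beta)S$ for strictly pseudocontractive $S$. Moudafi [4] used a similar step for demicontractive mappings. All these methods evaluate $S$ only on $R(A)$.

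Owolabi et al. [5] passed to quasi-pseudocontractive $S$. Following Ishikawa [6] and Chang et al. [7], they used (2) with

$$T=(1-\eta)I+\eta S\big((1-\xi)I+\xi S\big).\tag{3}$$

This step evaluates $S$ at $(1-\xi)Ax+\xi SAx$, which in general lies outside $R(A)$. The distinction matters when $R(A)$ is the set of realizable outputs of a system and $S$ is available only on or near that set.

The earlier methods cannot simply be reused. If $Ax=(x,0)\in\mathbb R^2$ and $I-S$ is the rotation by a right angle, then $A^*(I-S)A\equiv0$, although $F(S)=\{0\}$. But the failure of one scheme does not exclude others, so we ask:

*Must an algorithm for (1) leave the range of $A$, and if so, by how much?*

We require the $n$th evaluation of $S$ to lie within distance $\delta_n$ of $R(A)$, where $\{\delta_n\}$ is nonincreasing. Throughout, methods are deterministic, and $I-S$ is $L$-Lipschitz and demiclosed at zero. Our answers are as follows.

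1. If $\sum\delta_n=\infty$, a new method converges strongly for quasi-pseudocontractive $S$ and Lipschitz pseudomonotone $f$ satisfying the semicontinuity condition of [5] (Theorem 4.3). It uses one projection per iteration, and needs neither $\|A\|$ nor any Lipschitz constant.
2. If $\sum\delta_n<\infty$, no method converges weakly for all quasi-pseudocontractive $S$, even when $C=H_1=\ell_2$, $f=0$, and $A$ is the right shift (Theorem 5.3). In particular, no method that stays on $R(A)$ does so.
3. In that model problem, suppose that a solution has norm at most $D$, and let $\varepsilon\le LD/200$. The residual $\varepsilon$ can be guaranteed after $N$ evaluations precisely when $\varepsilon\sum_{n\le N}\min\{\delta_n,\varepsilon/L\}\gtrsim LD^2$, up to absolute constants (Theorem 5.4). For a constant radius $0<\delta\le\varepsilon/L$, the resulting count $LD^2/(\varepsilon\delta)$ is optimal already for pseudocontractive $S$ (Theorem 5.7).
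4. In the $d$-dimensional model problem with evaluations on $R(A)$, quasi-pseudocontractions require $(\Theta(LD/\varepsilon))^d$ evaluations, whereas $O(d\log(dLD/\varepsilon))$ suffice for pseudocontractions (Theorem 6.2).

We have not found this question in the literature. The closest results are the following. Chidume and Mutangadura [8] showed that the Mann iteration can fail for Lipschitz pseudocontractions, which concerns one scheme and not the location of the evaluations. Zegeye and Tufa [9] keep Ishikawa-type iterates inside a convex set under an inward condition, which we do not assume. Dereziński et al. [10] proved that linear systems of size $d$ require $\Omega(d)$ matrix–vector products when the transpose is unavailable. That is an affine instance of evaluation on the range, obtained by taking $(I-S)(x,y)=(-M^{\mathsf T}y,Mx-b)$.

Anagnostides et al. [11] solved Lipschitz variational inequalities under the Minty condition in time polynomial in the dimension and in $\log(1/\varepsilon)$. That condition is satisfied by $I-S$ when $S$ is quasi-pseudocontractive. Item 4 shows that no such bound holds for the split problem if evaluations stay on the range, even in codimension one.

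Section 2 contains definitions and known lemmas. The method is stated in Section 3 and analyzed in Section 4. Section 5 constructs the worst-case examples, Section 6 treats finite dimensions, and Section 7 concludes.

## 2 Preliminaries

We write $\rightharpoonup$ for weak convergence, and put $t_+=\max\{t,0\}$ and $t_-=(-t)_+$. The metric projection satisfies $\langle x-P_Cx,y-P_Cx\rangle\le0$ for $y\in C$. Throughout, $B=I-S$.

**Definition 2.1.** The operator $f$ is *pseudomonotone* if $\langle fx,y-x\rangle\ge0$ implies $\langle fy,y-x\rangle\ge0$. The mapping $S$ is *pseudocontractive* if $B$ is monotone. It is *quasi-pseudocontractive* if $F(S)\neq\emptyset$ and $\|Sz-p\|^2\le\|z-p\|^2+\|Bz\|^2$ for all $z\in H_2$ and $p\in F(S)$. Equivalently,

$$\langle Bz,z-p\rangle\ge0\qquad(z\in H_2,\ p\in F(S)).\tag{4}$$

The operator $B$ is *demiclosed at zero* if $z_k\rightharpoonup z$ and $Bz_k\to0$ imply $Bz=0$.

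Let $\mathcal Q_L$ be the class of quasi-pseudocontractive $S$ for which $B$ is $L$-Lipschitz and demiclosed at zero. Let $\mathcal P_L$ be the class of pseudocontractive $S$ with a fixed point for which $B$ is $L$-Lipschitz.

If $B$ is continuous and $\langle Bz,z-p\rangle\ge0$ for all $z$, then $Bp=0$: take $z=p-tBp$ and let $t\downarrow0$. It follows that $\mathcal P_L\subseteq\mathcal Q_L$, and that $F(S)$ is closed and convex for $S\in\mathcal Q_L$.

**Lemma 2.2.** [12] *Let $f$ be continuous and pseudomonotone, and let $p\in C$. Then $p\in VI(C,f)$ if and only if $\langle fx,x-p\rangle\ge0$ for all $x\in C$. In particular, $VI(C,f)$ is closed and convex.*

**Lemma 2.3.** [13] *Let $a_n\ge0$ and $a_{n+1}\le(1-\gamma_n)a_n+\gamma_nb_n$, where $\gamma_n\in[0,1]$, $\sum\gamma_n=\infty$, and $\limsup b_n\le0$. Then $a_n\to0$.*

**Lemma 2.4.** [14] *A closed half-space containing the centroid of a convex body in $\mathbb R^d$ contains at least the fraction $1/e$ of its volume.*

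**Definition 2.5.** Let $\delta_1\ge\delta_2\ge\dots\ge0$. A *$\{\delta_n\}$-confined method* is a deterministic rule that, for each $n\ge1$,

- selects from the values $Sq_1,\dots,Sq_{n-1}$ a point $q_n\in H_2$ with $\operatorname{dist}(q_n,R(A))\le\delta_n$;
- selects from the values $Sq_1,\dots,Sq_n$ an output $\hat x_n\in H_1$.

The rule may depend in any way on $C$, $f$, $A$, and the numerical parameters of the problem.

The *model problem* is (1) with

$$C=H_1,\qquad f=0,\qquad H_2=H_1\oplus\mathbb R,\qquad Ax=(x,0).$$

For $H_1=\ell_2$, this $A$ is the right shift up to an isometry.

Fix $D,\varepsilon>0$ and a class $\mathcal S$. We denote by $N(\mathcal S)$ the least $N\ge1$ for which some confined method achieves $\|BA\hat x_N\|\le\varepsilon$ on every model problem with $S\in\mathcal S$ that has a solution of norm at most $D$. Multiplying $B$ by a positive constant multiplies $L$ and $\varepsilon$ by that constant and changes nothing else. We may therefore normalize $L$.

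## 3 Proposed algorithm

Let $g:H_1\to H_1$ be a contraction with constant $\rho<1$. We impose the following conditions.

- **(C1)** $f$ is pseudomonotone and $K$-Lipschitz on $H_1$, and $\|fp\|\le\liminf\|fy_n\|$ whenever $\{y_n\}\subset C$ and $y_n\rightharpoonup p$.
- **(C2)** $S\in\mathcal Q_L$ and $\Gamma\ne\emptyset$.
- **(C3)** $\{\delta_n\}$ is nonincreasing and $\sum\delta_n=\infty$.
- **(C4)** $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $\alpha_n/\delta_{2n}\to0$.

---

**Algorithm 3.1**

**Step 0:** Choose $x_1\in H_1$ and $\lambda_1,\xi_1>0$. Set $n=1$.

**Step 1:** Compute $r_n=BAx_n$ and $t_n=\min\{\xi_n,\delta_{2n}/\|r_n\|\}$, with $t_n=\xi_n$ if $r_n=0$.

**Step 2:** Compute $y_n=P_C\big(x_n-\lambda_n(fx_n+A^*r_n)\big)$.

**Step 3:** Compute
$$s_n=B(Ay_n-t_nr_n),\qquad v_n=y_n-\lambda_n\big(fy_n-fx_n+A^*(s_n-r_n)\big).$$

**Step 4:** Put $E_n=\|x_n-y_n\|^2+\lambda_nt_n\|r_n\|^2$. If
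$$\|x_n-y_n\|^2-\|v_n-y_n\|^2+2\lambda_nt_n\langle s_n,r_n\rangle\ge\tfrac12E_n,\tag{5}$$
set $u_n=v_n$ and $(\lambda_{n+1},\xi_{n+1})=(\lambda_n,\xi_n)$. Otherwise, set $u_n=x_n$ and $(\lambda_{n+1},\xi_{n+1})=\frac12(\lambda_n,\xi_n)$.

**Step 5:** Compute $x_{n+1}=\alpha_ng(x_n)+(1-\alpha_n)u_n$. Increase $n$ by one and return to **Step 1**.

---

**Remark 3.2.**

(i) The method is $\{\delta_n\}$-confined, with outputs $\hat x_{2n-1}=\hat x_{2n}=x_n$. Evaluation $2n-1$ lies on $R(A)$, and evaluation $2n$ lies within $t_n\|r_n\|\le\delta_{2n}$ of it.

(ii) Under (C3), condition (C4) can always be met. Put $d_n=\min\{1,\delta_{2n}\}$, so that $\sum d_n=\infty$ by monotonicity. By the Abel–Dini theorem, $\alpha_n=d_n/(1+d_1+\dots+d_n)$ is admissible.

(iii) With $t_n=0$, Steps 2 and 3 form Tseng's step [15] for $f+A^*BA$. The displacement $-t_nr_n$ is a truncated form of the displacement in (3).

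(iv) In [5], $f$ is only assumed uniformly continuous. The lower bound on the step sizes in [5, Lemma 4.1] uses a constant that depends on $n$, so we do not rely on it, and we assume $f$ Lipschitz. A Lipschitz condition on $S$ is also required for (3) in [7].

## 4 Convergence analysis

**Lemma 4.1.** *Assume (C1) and (C2).*

*(i) If (5) holds, then $\|v_n-p\|^2\le\|x_n-p\|^2-\frac12E_n$ for every $p\in\Gamma$.*

*(ii) Inequality (5) holds whenever $\lambda_n(K+L\|A\|^2)\le\frac14$ and $L\xi_n\le\frac14$. Hence it fails only finitely often.*

**Proof.** We omit the index $n$.

(i) We have
$$x-v=\big[x-\lambda(fx+A^*r)-y\big]+\lambda fy+\lambda A^*s.$$
The first two terms have nonnegative inner products with $y-p$, by the projection inequality and Lemma 2.2. Applying (4) at $Ay-tr$ gives $\langle s,Ay-Ap\rangle\ge t\langle s,r\rangle$. Therefore $\langle x-v,y-p\rangle\ge\lambda t\langle s,r\rangle$. The claim now follows from (5) and the identity
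$$\|v-p\|^2=\|x-p\|^2-\|x-y\|^2+\|v-y\|^2-2\langle x-v,y-p\rangle.$$

(ii) Put $X=\|x-y\|$ and $Y=\sqrt{\lambda t}\,\|r\|$. We have $\|s-r\|\le L(\|A\|X+t\|r\|)$, and the hypotheses give $L\|A\|\sqrt{\lambda t}\le\frac14$. Consequently,
$$\|v-y\|\le\tfrac14(X+Y),\qquad 2\lambda t\langle s,r\rangle\ge\tfrac32Y^2-\tfrac12XY.$$
The left side of (5) is thus at least $\frac58X^2+\frac98Y^2\ge\frac12E$. Each failure of (5) halves both parameters, which proves the last assertion. □

**Lemma 4.2.** *Assume (C1) and (C2). If $x_n\rightharpoonup p$, $x_n-y_n\to0$, and $r_n\to0$ along a subsequence, then $p\in\Gamma$.*

**Proof.** We work along the subsequence. Demiclosedness gives $Ap\in F(S)$. Since $y_n\rightharpoonup p$, we have $p\in C$. If $fp=0$, we are done.

Otherwise, $\liminf\|fy_n\|>0$ by (C1), and we argue as in [5, Lemma 4.3]. Fix $x\in C$. Since $\lambda_n$ is eventually constant, the projection inequality for $y_n$ gives $\liminf\langle fy_n,x-y_n\rangle\ge0$. Hence
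$$x_n'=x+\langle fy_n,x-y_n\rangle_-\frac{fy_n}{\|fy_n\|^2}\to x,\qquad\langle fy_n,x_n'-y_n\rangle\ge0.$$
Pseudomonotonicity gives $\langle fx_n',x_n'-y_n\rangle\ge0$. In the limit, $\langle fx,x-p\rangle\ge0$, and Lemma 2.2 applies. □

**Theorem 4.3.** *Under (C1)–(C4), the sequence $\{x_n\}$ of Algorithm 3.1 converges strongly to the unique point $z$ with $z=P_\Gamma g(z)$.*

**Proof.** The set $\Gamma$ is closed and convex, so the contraction $P_\Gamma g$ has a unique fixed point $z$. By Lemma 4.1, we may discard finitely many iterations and assume that (5) always holds, with constant parameters $\lambda$ and $\xi$. Then
$$\|x_{n+1}-z\|\le\max\Big\{\|x_n-z\|,\frac{\|g(z)-z\|}{1-\rho}\Big\},$$
so $\{x_n\}$ is bounded.

Put $a_n=\|x_n-z\|^2$. The inequality $\|u+w\|^2\le\|u\|^2+2\langle w,u+w\rangle$, convexity of the squared norm, and Lemma 4.1(i) give
$$a_{n+1}\le\big(1-(1-\rho^2)\alpha_n\big)a_n+\alpha_nb_n,\qquad b_n=2\langle g(z)-z,x_{n+1}-z\rangle-\frac{(1-\alpha_n)E_n}{2\alpha_n}.$$
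By Lemma 2.3, it suffices to show that $\limsup b_n\le0$.

Suppose instead that $b_n\ge c>0$ along a subsequence. Along it, $E_n=O(\alpha_n)$. Hence $x_n-y_n\to0$ and
$$\min\{\xi\|r_n\|^2,\ \delta_{2n}\|r_n\|\}=O(\alpha_n).$$
By (C4), $r_n\to0$. Lipschitz continuity then gives $v_n-y_n\to0$, and so $x_{n+1}-x_n\to0$.

Pass to a further subsequence with $x_n\rightharpoonup p$. By Lemma 4.2, $p\in\Gamma$. Therefore $c\le2\langle g(z)-z,p-z\rangle\le0$, a contradiction. □

## 5 Worst-case examples

We now work with the model problem. Points of $H_2$ are written $(x,y)$ with $y\in\mathbb R$. The evaluation points are $q_n=(x_n,y_n)$, with $|y_n|\le\delta_n$.

As in [16], we answer the evaluations one at a time and then exhibit a mapping consistent with the answers. The first lemma shows how little the values of a quasi-pseudocontraction on $R(A)$ are constrained.

**Lemma 5.1.** *Let $Z\subseteq H_1$ be a nonempty closed affine subspace. Let $G:H_1\to H_1$ be $\sqrt2$-Lipschitz and $h:H_1\to\mathbb R$ be $1$-Lipschitz, both vanishing on $Z$. Assume that*

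*(a) $\langle Gx,x-p\rangle\ge0$ for all $x\in H_1$ and $p\in Z$;*

*(b) $h(x_k)\to0$ implies $\operatorname{dist}(x_k,Z)\to0$.*

*Then there is $S\in\mathcal Q_{11}$ with $F(S)=Z\times\{0\}$ such that $B(x,y)=(Gx,h(x)+2y)$ whenever*
$$\langle Gx,x-P_Zx\rangle+y\,h(x)+y^2\ge0.\tag{6}$$
*In particular, this formula holds for $y=0$.*

**Proof.** For $z=(x,y)$, put $\zeta=(x-P_Zx,y)$ and $Wz=(Gx,h(x)+y)$. The map $W$ is $2$-Lipschitz and vanishes on $Z\times\{0\}$, so $\|Wz\|\le2\|\zeta\|$. Let $\Pi_\zeta$ be the projection onto $\{w:\langle w,\zeta\rangle\ge0\}$, and define
$$Bz=\Pi_\zeta Wz+(0,y).$$
Condition (6) says that $\langle Wz,\zeta\rangle\ge0$, so the stated formula holds.

For $\zeta\neq0$, we have $\Pi_\zeta w=w+\langle w,u\rangle_-u$ with $u=\zeta/\|\zeta\|$. Hence, for nonzero $\zeta$ and $\zeta'$,
$$\|\Pi_\zeta Wz'-\Pi_{\zeta'}Wz'\|\le2\|Wz'\|\,\|u-u'\|\le2\cdot2\|\zeta'\|\cdot\frac{2\|\zeta-\zeta'\|}{\|\zeta'\|}\le8\|z-z'\|.$$
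Thus $\|\Pi_\zeta Wz-\Pi_{\zeta'}Wz'\|\le10\|z-z'\|$. If $\zeta'=0$, the same bound follows from $Wz'=0$. So $B$ is $11$-Lipschitz, and it vanishes on $Z\times\{0\}$.

By (a), $Gx$ is orthogonal to $Z-Z$. Therefore $Bz$ is orthogonal to $(Z-Z)\times\{0\}$, and
$$\langle Bz,z-(p,0)\rangle=\langle Bz,\zeta\rangle\ge y^2\qquad(p\in Z).$$

Now let $z_k=(x_k,y_k)\rightharpoonup z$ and $Bz_k\to0$. The last inequality gives $y_k\to0$, so $(Gx_k,h(x_k))=B(x_k,0)\to0$. By (b), $z\in Z\times\{0\}$. This proves demiclosedness. Applied to constant sequences, it also gives $F(S)=Z\times\{0\}$, and (4) follows. □

The next operator reveals one direction per evaluation, like the zero-chains of [17].

**Lemma 5.2.** *Let $\{e_j\}$ be orthonormal in $H_1$, and let $\beta_1\ge\beta_2\ge\dots\ge0$ be square summable. Put $a_j(x)=\langle x,e_j\rangle$ for $j\ge1$, put $a_0(x)=\beta_1$, and define*
$$Gx=-\sum_{j\ge1}\big(\min\{a_{j-1}(x),\ \beta_j-a_j(x)\}\big)_+e_j.$$
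*Then $G$ is $\sqrt2$-Lipschitz. Let $p$ satisfy $a_j(p)=\beta_j$ for all $j\geq1$. Then $Gp=0$ and $\langle Gx,x-p\rangle\ge0$ for all $x$. If $a_j(x)=0$ for all $j\ge n$, then the terms of $Gx$ with $j>n$ vanish, and $\langle Gx,x-p\rangle\ge\beta_n^2/4$.*

**Proof.** The $j$th coefficient is bounded in absolute value by $|a_{j-1}(x)|$. Its change between two points is at most the larger of the changes in $a_{j-1}$ and $a_j$. This proves that $G$ is well defined and $\sqrt2$-Lipschitz, and that the stated terms vanish. Clearly $Gp=0$. Moreover,
$$\langle Gx,x-p\rangle=\sum_j\big(\min\{a_{j-1},\beta_j-a_j\}\big)_+(\beta_j-a_j),$$
and every term is nonnegative.

If $a_n=0$, let $j\le n$ be the first index with $a_j\le\beta_j/2$. Both entries of the minimum are then at least $\beta_j/2$. Hence the $j$th term is at least $\beta_j^2/4\ge\beta_n^2/4$. □

**Theorem 5.3.** *Let $H_1=\ell_2$, and let $\{\delta_n\}$ be nonincreasing and summable. For every $\{\delta_n\}$-confined method, there is $S\in\mathcal Q_{11}$ such that the model problem has a solution of norm at most $1$, but the outputs do not converge weakly to a solution.*

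**Proof.** Write $H_1=\mathbb R\oplus X\oplus Y$, with $X$ and $Y$ infinite-dimensional, and write $x=(s,u,w)$ accordingly. Choose $\eta>0$ with $4\eta\sum\delta_n\le\frac1{10}$. Put
$$\beta_n^2=4\eta\delta_n+8^{-n},\qquad\sigma_n^2=\sum_{j\ge n}\beta_j^2.$$
Then $\sigma_1^2<\frac14$, and $\sigma_n$ is positive and decreases to $0$.

*The answers.* On receiving $q_n$, with $x_n=(s_n,u_n,w_n)$, choose a unit vector $e_n\in X$ orthogonal to $e_1,\dots,e_{n-1}$ and $u_1,\dots,u_n$. Let $G$ be the operator of Lemma 5.2, and let $\bar u=\sum_j\beta_je_j$. These objects depend on later choices. However, both $Gx_n$ and
$$\|u_n-\bar u\|^2=\Big\|u_n-\sum_{j<n}\beta_je_j\Big\|^2+\sigma_n^2\tag{7}$$
are already determined at time $n$.

We divide the evaluations into consecutive stages $k=1,2,\dots$. Stage $k$ has a target $\tau_k=(-1)^k/2$ and a center $m_k\in Y$, with $m_1=0$. Define
$$h_k(x)=\Big(\|u-\bar u\|^2+\|w-m_k\|^2+4^{-k}\min\{1,|s-\tau_k|\}^2\Big)^{1/2}.$$

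Stage $k$ ends at the first of its evaluations, numbered $n_k$, after which the first coordinate of the output differs from $\tau_k$ by less than $\frac14$. At that time, choose a unit vector $v_k\in Y$ orthogonal to $m_k,w_1,\dots,w_{n_k}$, and set
$$m_{k+1}=m_k+2^{-k}v_k,\qquad\tilde h_k=\max\{h_k,\sigma_{n_k}\}.$$
During stage $k$, we answer
$$Bq_n=\big(Gx_n,\ h^{(k)}(x_n)+2y_n\big),\qquad h^{(k)}=\min\{\eta,\tilde h_1,\dots,\tilde h_{k-1},h_k\}.$$

*Later stages do not alter earlier answers.* Let $n$ belong to a completed stage $k$. By (7), $h_k(x_n)\ge\sigma_n\ge\sigma_{n_k}$, so $\tilde h_k(x_n)=h_k(x_n)$. For every completed stage $i\ge k$, the vector $v_i$ is orthogonal to $w_n-m_i$. Therefore
$$h_{i+1}(x_n)^2\ge\|u_n-\bar u\|^2+\|w_n-m_i\|^2+4^{-i}\ge h_i(x_n)^2.$$
Hence $h^{(i)}(x_n)=h^{(k)}(x_n)$ for every later stage $i$.

**Case 1:** Some stage $k$ never ends. Take $h=h^{(k)}$ and $Z=\{(\tau_k,\bar u,m_k)\}$. Then $h$ vanishes on $Z$. Each $\tilde h_i$ with $i<k$ has a positive lower bound, so condition (b) of Lemma 5.1 holds.

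**Case 2:** Every stage ends. Let $m_\infty=\lim m_k$, and take
$$h=\min\{\eta,\inf_k\tilde h_k\},\qquad Z=\mathbb R\times\{\bar u\}\times\{m_\infty\}.$$
On $Z$ we have $\tilde h_k\to0$, so $h$ vanishes there. If $h(x'_j)\to0$, choose $k_j$ with $\tilde h_{k_j}(x'_j)\to0$. Then $k_j\to\infty$, and
$$\operatorname{dist}(x'_j,Z)\le h_{k_j}(x'_j)+\|m_{k_j}-m_\infty\|\to0.$$
So (b) holds again.

In both cases, $h$ is $1$-Lipschitz and takes at each $x_n$ the value used in the answer. Lemma 5.2 gives condition (a), and it also gives
$$\langle Gx_n,x_n-P_Zx_n\rangle\ge\beta_n^2/4\ge\eta\delta_n\ge|y_nh(x_n)|.$$
Thus (6) holds at every $q_n$. Lemma 5.1 now provides $S\in\mathcal Q_{11}$ that produces all our answers and has $\Gamma=Z$. The set $Z$ contains a point whose squared norm is at most $\frac14+\frac14+\frac13<1$.

In Case 1, the first coordinate of the outputs eventually stays at distance at least $\frac14$ from that of the only solution. In Case 2, it is infinitely often above $\frac14$ and infinitely often below $-\frac14$. Either way, the outputs do not converge weakly to a solution. □

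By Theorems 4.3 and 5.3, for nonincreasing radii, **a confined method that converges on all problems satisfying (C1) and (C2) exists if and only if $\sum\delta_n=\infty$.** This holds for weak and strong convergence alike. The same sum, truncated, governs the rate.

**Theorem 5.4.** *Let $H_1=\ell_2$, let $\{\delta_n\}$ be nonincreasing, and let $0<\varepsilon\le LD/200$. Put $\Lambda_N=\sum_{n\le N}\min\{\delta_n,\varepsilon/L\}$.*

*(i) If $\varepsilon\Lambda_N\ge65LD^2$, then $N(\mathcal Q_L)\le N$.*

*(ii) If $\varepsilon\Lambda_N\le LD^2/2000$, then $N(\mathcal Q_L)>N$.*

**Proof.** (i) Run Algorithm 3.1 with $\alpha_n=0$, $x_1=0$, and $\lambda_1=\xi_1=1/(4L)$. After $N$ evaluations, output the iterate with the smallest residual among the first $m=\lceil N/2\rceil$. By Lemma 4.1, $\sum_{n\le m}E_n\le2D^2$.

If all $m$ residuals exceed $\varepsilon$, then monotonicity of $\{\delta_n\}$ gives
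$$2D^2\ge\frac{\varepsilon}{16L}\sum_{n\le m}\min\Big\{\delta_{2n},\frac\varepsilon L\Big\}\ge\frac{\varepsilon}{32L}\Big(\Lambda_N-\frac\varepsilon L\Big).$$
This implies $\varepsilon\Lambda_N<65LD^2$, contrary to the hypothesis.

(ii) The hypothesis persists for smaller $N$, so it suffices to defeat a method at time $N$. Normalize $L=11$. Put $\beta_n^2=8\varepsilon\min\{\delta_n,\varepsilon\}$ for $n\le N$, and $\beta_n=0$ for $n>N$.

At time $n\le N$, choose a unit vector $e_n$ orthogonal to $e_1,\dots,e_{n-1}$ and $x_1,\dots,x_n$. Answer $Bq_n=(Gx_n,2\varepsilon+2y_n)$, with $G$ as in Lemma 5.2. After the run, choose $v,e_{N+1},e_{N+2},\dots$ orthonormal and orthogonal to all the vectors $e_n$, $x_n$ with $n\le N$, and to $\hat x_N$. Put
$$p=\sum_j\beta_je_j+2\varepsilon v,\qquad Z=\{p\},\qquad h(x)=\min\{2\varepsilon,\|x-p\|\}.$$

Then $h=2\varepsilon$ at $x_1,\dots,x_N$ and at $\hat x_N$. Condition (6) holds at each $q_n$, because
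$$2\varepsilon y_n+y_n^2\ge-2\varepsilon\min\{\delta_n,\varepsilon\}=-\beta_n^2/4.$$
Lemma 5.1 gives a consistent $S\in\mathcal Q_{11}$ with $\|BA\hat x_N\|\ge2\varepsilon$. Finally, $\|p\|^2\le88\varepsilon\Lambda_N+4\varepsilon^2\le D^2$. □

Thus confinement costs only a constant factor for radii of order $\varepsilon/L$ or larger. Below that scale, the cost is inversely proportional to the radius.

For pseudocontractions, Lemma 5.1 is not available. We use instead a monotone planar field that vanishes near the origin and is close to a rotation far from it.

**Lemma 5.5.** *For each $r>0$, there is a monotone $7$-Lipschitz map $\Phi_r:\mathbb R^2\to\mathbb R^2$ such that $\Phi_r(z)=0$ for $\|z\|\le r$, and $\Phi_r(s,0)=(6r,s)$ for $s\ge3r$.*

**Proof.** Let $J(s,y)=(-y,s)$. Let $\pi_k$ be the projection onto the disc of radius $k$, and let $\vartheta(t)=\min\{1,(t-2)_+\}$. Put
$$\Phi_1(z)=\vartheta(\|z\|)Jz+3(\pi_3z-\pi_1z),\qquad\Phi_r(z)=r\Phi_1(z/r).$$
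The stated values are immediate. The map $\Phi_1$ is continuous, and it is smooth off three circles.

The Jacobian of $\pi_3-\pi_1$ is symmetric with eigenvalues in $[0,1]$. On the annulus $2<\|z\|<3$, these eigenvalues lie in $[\frac12,1]$.

The Jacobian of $\vartheta(\|z\|)Jz$ has norm at most $4$. Its symmetric part vanishes outside that annulus, and has eigenvalues $\pm\|z\|/2$ inside it.

Hence the Jacobian of $\Phi_1$ has norm at most $7$ and a positive semidefinite symmetric part. Integration along segments completes the proof. □

We combine this field with a shift, a standard source of lower bounds for fixed point methods (compare [18]).

**Lemma 5.6.** *Let $1\le N<M$ be integers, let $0<3r\le b\le3r(M-1)$, and let $\dim H_1\ge2M+N+1$. For every method confined to the constant radius $r$, there is $S\in\mathcal P_9$ with a solution $p$ such that $\|p\|^2\le48Mrb$ and $\|BA\hat x_N\|\ge b$.*

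**Proof.** Put $\gamma=\sqrt{b/(3r(M-1))}\le1$ and $\kappa=6r\gamma\sqrt M$. For orthonormal $e_1,\dots,e_{2M}$, define
$$Gx=x-\sum_{j<2M}\langle x,e_j\rangle e_{j+1}-\kappa e_1,\qquad v=\frac1{\sqrt M}\sum_{j=M+1}^{2M}e_j,$$
$$V(x,y)=(\gamma\langle x,v\rangle,y),\qquad B(x,y)=(Gx,-b)+V^*\Phi_r\big(V(x,y)\big).$$
The map $G$ is monotone and $2$-Lipschitz, and $\|V\|\le1$. So $B$ is monotone and $9$-Lipschitz.

Let $p=\kappa\sum_{j\le2M}\min\{1,(2M-j)/M\}\,e_j$. Direct computation gives
$$Gp=-\frac{\kappa}{\sqrt M}v=-6r\gamma v,\qquad\gamma\langle p,v\rangle=\frac{\gamma\kappa(M-1)}{2\sqrt M}=b.$$
Since $\Phi_r(b,0)=(6r,b)$, we obtain $B(p,0)=0$. Also, $\|p\|^2\le2M\kappa^2\le48Mrb$.

It remains to choose the $e_j$. Fix $e_1$. At time $n\le N$, choose $e_{n+1}$ orthogonal to $e_1,\dots,e_n$ and $x_1,\dots,x_n$, and answer
$$Bq_n=\Big(x_n-\sum_{j\le n}\langle x_n,e_j\rangle e_{j+1}-\kappa e_1,\ -b\Big).$$
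After the run, choose the remaining $e_j$ orthogonal also to $x_1,\dots,x_N$ and $\hat x_N$.

Since $M\ge N+1$, the vector $v$ is orthogonal to all these points. As $|y_n|\le r$, the term involving $\Phi_r$ vanishes at every $q_n$ and at $(\hat x_N,0)$. The answers are therefore correct, and the last coordinate of $BA\hat x_N$ is $-b$. □

**Theorem 5.7.** *Let $H_1=\ell_2$, $0<\varepsilon\le LD/200$, and $\delta_n\equiv\delta$ with $0<\delta\le\varepsilon/L$. Then*
$$\frac1{3000}\,\frac{LD^2}{\varepsilon\delta}\le N(\mathcal P_L)\le N(\mathcal Q_L)\le66\,\frac{LD^2}{\varepsilon\delta}.$$

**Proof.** The upper bound follows from Theorem 5.4(i). For the lower bound, normalize $L=11$ and take
$$r=\delta,\qquad b=2\varepsilon,\qquad M=\lfloor D^2/(48rb)\rfloor.$$
We have $b/r\ge22$ and $D^2\ge48b^2$. Hence $M-1\ge b/r-2\ge b/(3r)$, and Lemma 5.6 applies to every $N<M$. Therefore $N(\mathcal P_L)\ge M\ge D^2/(192\varepsilon\delta)$. □

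## 6 The finite-dimensional case

Let $H_1=\mathbb R^d$ and $\delta_n\equiv0$. Here the two classes behave very differently. The reason is that a monotone $B$ is nearly affine on the set where $A^*BA$ is small.

For the next lemma, let $L=D=1$ and $S\in\mathcal P_1$, and fix a solution $p$ with $\|p\|\le1$. Put $\varphi=BA$ and $G=A^*BA$. Given $\tau\in(0,1)$, call $x$ *flat* if $\|x\|\le2$ and $\|Gx\|\le6\tau$. Every point of the ball $\mathbb B(p,\tau)$ is flat.

**Lemma 6.1.** *Let $z,z_1,\dots,z_m$ be flat. Suppose that $c\in\mathbb R^m$ satisfies $\|z-\sum c_iz_i\|\le\theta$ and $|1-\sum c_i|\le\theta$. Then*
$$\Big\|\varphi(z)-\sum c_i\varphi(z_i)\Big\|\le20\sqrt\tau\,(\|c\|_1+\theta)+2\theta.$$

**Proof.** First consider a convex combination $\bar z=\sum\omega_iz_i$ of flat points, and put $\bar\varphi=\sum\omega_i\varphi(z_i)$. As in the transportation formula of [19], monotonicity gives, for all $q\in H_2$,
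$$0\le\sum\omega_i\langle Bq-\varphi(z_i),q-Az_i\rangle=\langle Bq-\bar\varphi,q-A\bar z\rangle+\sum\omega_i\langle Gz_i,z_i-\bar z\rangle.$$
The last sum is at most $24\tau$. Put $\Delta=\varphi(\bar z)-\bar\varphi$ and take $q=A\bar z-\Delta/2$. The preceding inner product is then at most $-\|\Delta\|^2/4$. Hence $\|\Delta\|\le10\sqrt\tau$.

In general, put $z_0=p$ and $c_0=1-\sum_{i\ge1}c_i$. With sums now over $i\ge0$, let
$$\mu=\sum(c_i)_+=1+\sum(c_i)_-\le\|c\|_1+\theta.$$
The points $\mu^{-1}\big(z+\sum(c_i)_-z_i\big)$ and $\mu^{-1}\sum(c_i)_+z_i$ are convex combinations of flat points, at distance at most $2\theta/\mu$ from each other. Apply the first part to both, use $\varphi(p)=0$ and the Lipschitz bound, and multiply by $\mu$. □

**Theorem 6.2.** *Let $H_1=\mathbb R^d$, $\delta_n\equiv0$, and $0<\varepsilon\le LD/200$. There is an absolute constant $c_*$ such that*
$$\Big(\frac{LD}{22\varepsilon}\Big)^d-1\le N(\mathcal Q_L)\le\Big(1+\frac{2LD}\varepsilon\Big)^d,\qquad\Big\lfloor\frac d3\Big\rfloor\le N(\mathcal P_L)\le c_*\,d\log\frac{dLD}{\varepsilon}.$$

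**Proof.** *Bounds for $\mathcal Q_L$.* For the upper bound, evaluate $BA$ on an $(\varepsilon/L)$-net of the ball of radius $D$ and output the best point.

For the lower bound, normalize $L=11$ and answer $(0,2\varepsilon)$ to every evaluation. If $(N+1)(2\varepsilon)^d<D^d$, comparison of volumes gives a point $p$ with $\|p\|\le D$ at distance at least $2\varepsilon$ from all evaluation points and from the output. Apply Lemma 5.1 with $Z=\{p\}$, $G=0$, and $h(x)=\min\{2\varepsilon,\|x-p\|\}$.

*Lower bound for $\mathcal P_L$.* We may assume $d\ge6$ and $L=11$. Apply Lemma 5.6 with $M=\lfloor d/3\rfloor$, $b=2\varepsilon$, and $r=b/(3(M-1))$. Here $48Mrb\le32b^2\le D^2$.

*Upper bound for $\mathcal P_L$.* Rescale so that $L=D=1$. Put $\tau=\tau_0(\varepsilon/d)^4$, where $\tau_0$ is a small absolute constant fixed below.

We maintain a convex body $\Omega\supseteq\mathbb B(p,\tau)$, initially $\mathbb B(0,2)$. We also maintain a list $z_1,\dots,z_m$ of flat points at which $\varphi$ is known, initially empty. Write
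$$\tilde z=(z,1),\qquad W=\tau^2I+\sum\tilde z_i\tilde z_i^{\mathsf T},\qquad\ell(z)=(\tilde z^{\mathsf T}W^{-1}\tilde z)^{1/2}.$$

In each round, let $x$ be the centroid of $\Omega$, and let $\Omega'=x+(\Omega-x)/(2d)$. Choose $z\in\Omega'$ with $\ell(z)>1$ if there is one, and otherwise take $z=x$. Evaluate $\varphi(z)$, and stop if $\|\varphi(z)\|\le\varepsilon$. Otherwise, one of three cases occurs.

**Case 1:** $z$ is not flat. As in [11], evaluate also at $z'=z-Gz/2$. Since $\langle Gz',z'-p\rangle\ge0$ and $\|Gz'-Gz\|\le\|Gz\|/2$,
$$\langle Gz',z-p\rangle\ge\tfrac14\|Gz\|^2\ge\tfrac16\|Gz\|\,\|Gz'\|>\tau\|Gz'\|.$$
Intersect $\Omega$ with $\{k:\langle Gz',k-z\rangle\le0\}$. This half-space contains $\mathbb B(p,\tau)$.

**Case 2:** $z$ is flat and $\ell(z)>1$. Append $z$ to the list. This multiplies $\det W$ by $1+\ell(z)^2>2$, a potential argument familiar from [20]. Hence
$$2^m\tau^{2(d+1)}\le\det W\le(\tau^2+5m)^{d+1}.$$
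So $m=O(d\log(d/\tau))$ throughout the run.

**Case 3:** $z=x$ is flat and $\ell\le1$ on $\Omega'$. Every $k\in\Omega$ satisfies $\tilde k=2d\,\tilde k'-(2d-1)\tilde x$ for some $k'\in\Omega'$. Hence $\ell(k)\le4d$. Put $c_i(k)=\tilde z_i^{\mathsf T}W^{-1}\tilde k$. Then
$$\tilde k-\sum c_i(k)\tilde z_i=\tau^2W^{-1}\tilde k,\qquad\|c(k)\|_2^2+\tau^2\|W^{-1}\tilde k\|^2=\ell(k)^2.$$
For flat $k\in\Omega$, Lemma 6.1 therefore applies with $\theta=4d\tau$ and $\|c(k)\|_1\le4d\sqrt m$. The known affine map $\hat\varphi(k)=\sum c_i(k)\varphi(z_i)$ thus satisfies
$$\|\hat\varphi(k)-\varphi(k)\|\le80d\sqrt\tau(\sqrt m+\tau)+8d\tau\le\varepsilon/4.$$
The last inequality holds for a sufficiently small absolute $\tau_0$, by the bound on $m$.

It follows that $\|\hat\varphi(x)\|>3\varepsilon/4$, whereas $\|\hat\varphi\|\le\tau+\varepsilon/4\le\varepsilon/2$ on $\mathbb B(p,\tau)$. Hence
$$\{k:\langle\hat\varphi(k)-\hat\varphi(x),\hat\varphi(x)\rangle\le0\}$$
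is a proper half-space that contains $\mathbb B(p,\tau)$ and has $x$ on its boundary. Intersect $\Omega$ with it.

In Cases 1 and 3, the cutting hyperplane passes through a point $z=x+(k-x)/(2d)$ with $k\in\Omega$. The homothety with center $k$ and ratio $1-1/(2d)$ maps $\Omega$ into itself and $x$ to $z$. By Lemma 2.4, the cut removes at least the fraction
$$e^{-1}\big(1-1/(2d)\big)^d\ge1/(2e)$$
of the volume. Since $\Omega$ always contains $\mathbb B(p,\tau)$, there are $O(d\log(2/\tau))$ cuts.

Each round uses at most two evaluations, both on $R(A)$. The method therefore stops after $O(d\log(d/\varepsilon))$ evaluations. □

The last bound counts only evaluations of $S$, not the cost of computing centroids. Its proof applies to any isometry $A:\mathbb R^d\to H_2$, whatever the codimension of its range.

## 7 Conclusion

The evaluation outside $R(A)$ in (3) cannot be avoided. For Lipschitz quasi-pseudocontractions, deterministic methods, and nonincreasing radii, the condition $\sum\delta_n=\infty$ is necessary and sufficient for convergence on all problems satisfying (C1) and (C2). On the model problem in $\ell_2$, Algorithm 3.1 with $\alpha_n=0$ attains the optimal number of evaluations up to absolute constants. In the finite-dimensional model problem, staying on the range has an exponential price for quasi-pseudocontractions and a nearly linear one for pseudocontractions.

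We have not determined whether Theorem 5.3 remains true for pseudocontractions, or whether the lower bounds extend to randomized methods.
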